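# Nearly-Linear Networks at Vanishing Initialization: A Sharp Lower Bound for Linear Proxies

Claude

*Autonomous unpublished manuscript*

## Abstract

Golikov (2024) bounds the generalization gap of a leaky ReLU network with negative slope $1-\epsilon$ by comparing it with a proxy built from the trained linear network. The proxy error is $O(\epsilon^2)$. Once a fixed fraction of the data is learned, however, the constant diverges as the initialization scale $\beta$ vanishes, and removing this divergence was left open. We show that no proxy built from the linear network can remove it. The true error has order $\min\{\epsilon,\epsilon^2\ln(1/\beta)\}$, and we compute its leading term at every depth $L$. The cause is that training slowly selects neurons of one sign in every layer, so that the nonlinearities of all layers add up. A proxy with one more term gives an a priori bound that is uniform as $\beta\to0$. We also show that the depth scaling $\epsilon=O(1/L)$ is necessary, even for a network that starts exactly linear.

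## 1 Introduction

Linear networks are among the few deep models whose training can be solved. It is natural to treat a network with almost linear activations as a perturbation of one. Golikov (2024) used this idea to obtain a non-vacuous generalization bound that can be evaluated before training.

That bound works best at small initialization scale $\beta$. Yet it has a finite limit as $\beta\to0$ only if training stops while the outputs are still of order $\beta^L$. Appendix A.2 of that paper attributes the divergence at later times to loose norm estimates, and proposes that better ones would allow $\epsilon$ to stay fixed. Its Appendix B reports that the nonlinear and linear weights follow different trajectories in experiments. We explain this observation and determine how much better estimates can achieve.

**Idea.** A linear network leaves the origin along rank-one weights, and its loss does not depend on their hidden directions. A nonlinearity breaks this symmetry: neurons of one sign grow faster than the others, by a relative amount of order $\epsilon$. Since the weights grow by a factor of $1/\beta$, the accumulated effect has order $\epsilon\ln(1/\beta)$.

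**Contributions.** Theorem 5.2 describes the trained network uniformly as $\beta\to0$. Corollary 5.3 turns this into matching bounds on the proxy error. For a wide Gaussian initialization, the error after the best linear correction is, to leading order, proportional to
$$(L-1)\,\epsilon\,\tanh\Big(\frac{|c|}{s}\,\epsilon\ln\frac1\beta\Big).$$
Here $s$ is the strength of the linear signal, and $c$ is a statistic of the data that linear training does not see. Corollary 5.4 gives a generalization bound with no divergence. Section 5.4 treats large depth and symmetric data.

## 2 Comparison to previous work

**Advantages.** Compared with Golikov (2024):

1. We determine the order of the proxy error, and the lower bound covers every proxy computed from linear training.
2. Our estimates hold at any fixed learned fraction, for all sufficiently small $\beta$ and at every depth. The constants remain independent of width.
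3. We need neither finite-precision arithmetic nor an assumption on the projected loss (see Appendix A).

**Disadvantages.**

1. The lower bound concerns the proxy error. It does not say that the network overfits, and Corollary 5.4 shows that it does not at our stopping time.
2. Theorem 5.2 needs small $\epsilon$, and we do not evaluate its constants. We report no experiments.
3. The result that holds for all $\epsilon$ and $L$ (Theorem 5.5) uses one-dimensional data and an aligned initialization.

## 3 Related work

**Linear networks.** The rank-one solutions are due to Saxe et al. (2014). We use the conservation laws of Arora et al. (2018) and Du et al. (2018). Lemma 6.1 adapts the alignment argument of Ji and Telgarsky (2019). Gusev et al. (2026) study how accuracy evolves during the escape from a vanishing initialization.

**Small initialization in nonlinear networks.** Early alignment in two-layer networks was described by Maennel et al. (2018) and by Boursier and Flammarion (2024). The closest result to ours is that of Lyu et al. (2021). They show that one group of neurons can outgrow the other in a two-layer leaky ReLU network on separable data, so for $L=2$ the mechanism is known. Zhang et al. (2025) show that two-layer networks behave linearly on symmetric data.

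For deeper networks, Kumar and Haupt (2025) prove early convergence towards critical directions for smooth homogeneous models, and Bantzis et al. (2025) study the optimal escape direction. Saxe et al. (2022) describe a race between pathways when the gates are given. These works do not identify the direction selected by a deep leaky ReLU network from a random initialization on general data.

**Nearly-linear neural nets.** At a random initialization, nonlinearities accumulate diffusively in depth, which leads to the scaling $\epsilon\sim L^{-1/2}$ (Li, Nica and Roy, 2022). We find that training makes them accumulate linearly. Our technique, reduction to a slow drift along an attracting manifold, is classical (Fenichel, 1979). Li, Wang and Arora (2022) used it for SGD.

## 4 Our approach

Let $f^\epsilon_\theta$ be the network, and let $\theta^\epsilon$ and $\theta^0$ be the results of nonlinear and linear training. The second-order proxy of Golikov (2024) is $f^\epsilon_{\theta^0}$ plus the linear function that best corrects it on the training set. Its error, divided by the margin, enters the generalization bound.

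Here is an informal account of this error. Suppose that $W_l=\sigma u_lu_{l-1}^\top$ for unit vectors $u_l$. Then hidden layer $l$ acts on a scalar signal as
$$\zeta\mapsto\Big(1-\frac\epsilon2\Big)\zeta+\frac\epsilon2\,Q(u_l)\,|\zeta|,\qquad Q(u)=\sum_j u_j|u_j|.$$
We call $Q(u_l)\in[-1,1]$ the *polarization* of the layer. It is the mass of the positive entries of $u_l$ minus the mass of the negative ones.

Linear training leaves the polarization constant. We will show that nonlinear training changes it according to
$$\frac{dQ}{d\ln\sigma}\approx\frac{\epsilon c}{s}\,(1-Q^2).$$
The drift has the same sign in every layer, and a linear correction cannot remove the resulting multiple of $|\zeta|$.

There are two difficulties. The gradient is discontinuous, and the distance to the rank-one set has the same order $\epsilon$ as the drift. We handle the first by the homogeneity of the activation, and the second by a moving frame.

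## 5 Main result

**Notations.** We write $W_{k:l}=W_k\cdots W_l$, which is the identity if $k<l$. For a vector, $|u|$ is the entrywise absolute value. For a matrix, $\|\cdot\|$ is the spectral norm. We set
$$\|\theta\|_\circ=\max\{\|W_1\|_F,\|W_2\|,\dots,\|W_L\|\}.$$
The mean over the training set is $\hat{\mathbb E}$, and $\|\cdot\|_P$ is the $L^2(P)$ norm.

### 5.1 Setup

**Model.** Let $\phi^\epsilon(z)=z+\epsilon\psi(z)$, where $\psi(z)=(|z|-z)/2$. The network has arbitrary widths and a scalar output:
$$h_0=x,\qquad z_l=W_lh_{l-1},\qquad h_l=\phi^\epsilon(z_l),\qquad f^\epsilon_\theta(x)=z_L.$$

**Data.** We have $m$ points $x\in\mathbb R^d$ with labels $y=\pm1$. They are whitened, so $\hat{\mathbb E}\,xx^\top=I$. Define
$$\mu=\hat{\mathbb E}\,yx,\qquad s=\|\mu\|,\qquad u_0=\mu/s,\qquad \zeta(x)=u_0^\top x,\qquad c=\hat{\mathbb E}\,y|\zeta(x)|.$$
Both $s$ and $|c|$ are at most $1$.

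**Training.** We run gradient flow on the square loss from $\theta(0)=\beta\Theta$:
$$\dot W_l=\hat{\mathbb E}\big[(y-f^\epsilon_\theta)\,\delta_lh_{l-1}^\top\big],\qquad \delta_L=1,\qquad \delta_l=D_lW_{l+1}^\top\delta_{l+1}.\tag{1}$$
Here $D_l$ is diagonal with entries $(\phi^\epsilon)'(z_l)$. At a kink we allow any slope in $[1-\epsilon,1]$, and any convex combination of the resulting velocities. Our estimates are preserved under convex combinations, so they hold for every absolutely continuous solution.

Fix $\alpha\in(0,1)$. We stop at the first time when $\|W_L\|^L=\alpha s$, which corresponds to learning a fraction $\alpha$ of the linear signal. The stopped weights are $\theta^\epsilon$ for the nonlinear network and $\theta^0$ for the linear one. The whole linear trajectory is $\theta^0(t)$.

**Performance measure.** Let $P$ satisfy $\mathbb E_Pxx^\top=I$. Define
$$\operatorname{dist}_P(f,g)=\min_w\|f-g-w^\top x\|_P,\qquad \omega=\operatorname{dist}_P(|\zeta|,0).$$
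For the empirical measure, $\operatorname{dist}_P(f^\epsilon_{\theta^\epsilon},f^\epsilon_{\theta^0})$ is the root mean square training error of the second-order proxy. If $P$ is symmetric under $x\mapsto-x$, then $\omega=1$.

### 5.2 The trained network and the lower bound

We assume only that the linear network escapes from the origin.

**Assumption 5.1.** Let $N(\theta)=W_{L:1}u_0$. We have $\|\Theta\|_\circ\le A$, and the solution of $\dot\theta=\nabla N(\theta)$ started at $\Theta$ satisfies $N\ge1/A$ at some time $t\le A$.

Every $\Theta$ with $N(\Theta)>0$ satisfies this for some $A$. By *Gaussian initialization* we mean hidden widths $n$ and independent $\mathcal N(0,1/n)$ entries. It satisfies the assumption with $A=C_L\sqrt d$, with probability tending to one as $n\to\infty$ (Appendix B.2).

For $1\le l<L$, define
$$M_l(\theta)=Q\Big(\frac{W_{l:1}u_0}{\|W_{l:1}u_0\|}\Big),\qquad \lambda=\frac cs\,\epsilon\ln\frac1\beta,\qquad \xi=\ln\frac1\epsilon+\frac1{|c|}.$$

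**Theorem 5.2.** Fix $L\ge2$, $\alpha\in(0,1)$, $s_0>0$ and $A\ge1$. There are $C,\epsilon_0>0$, depending only on these, with the following property. If $s\ge s_0$, Assumption 5.1 holds and $0<\epsilon,\beta\le\epsilon_0$, then both stopping times are finite, and:

(a) For $\theta\in\{\theta^\epsilon,\theta^0\}$,
$$f^\epsilon_\theta(x)=w^\top x+\frac{\epsilon\alpha s}{2}\sum_{l=1}^{L-1}M_l(\theta)\,|\zeta(x)|+r(x).$$
Here $\|w-\alpha\mu\|\le C(\epsilon+\beta)$, and $\|r\|_P\le C\epsilon(\epsilon+\beta)\|\mathbb E_Pxx^\top\|^{1/2}$ for every measure $P$.

(b) $\|\theta^\epsilon-\theta^0\|_\circ\le C\min\{1,\epsilon\ln(1/\beta)\}$.

(c) If $c\ne0$ and $|M_l(\theta^0)|\le1/2$, then
$$\big|M_l(\theta^\epsilon)-\tanh\big(\operatorname{artanh}M_l(\theta^0)+\lambda\big)\big|\le C\epsilon\xi.$$

The error in (c) does not grow as $\beta\to0$. In particular, the two limits do not commute. Sending $\epsilon\to0$ first recovers the linear weights. Sending $\beta\to0$ first leaves only neurons of one sign in every layer.

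**Corollary 5.3.** In the setting of Theorem 5.2, let $c\ne0$.

1. If $\beta\le\epsilon$ and $|M_l(\theta^0)|\le1/2$ for all $l$, then
$$\frac{\alpha s\omega}{4}(L-1)\,\epsilon\tanh|\lambda|-C\epsilon^2\xi\;\le\;\operatorname{dist}_P(f^\epsilon_{\theta^\epsilon},f^\epsilon_{\theta^0})\;\le\;C\min\Big\{\epsilon,\epsilon^2\ln\frac1\beta\Big\}.$$

2. Under the same conditions, replace $f^\epsilon_{\theta^0}$ by any function determined by $\epsilon$, the initialization and the moments $\hat{\mathbb E}\,xx^\top$ and $\hat{\mathbb E}\,yx$. Then the lower bound still holds for the dataset or for its reflection $(x,y)\mapsto(-x,-y)$.

3. Fix the dataset and use Gaussian initialization. As $\epsilon,\beta\to0$ and $n\to\infty$ at arbitrary relative rates,
$$\sup_{t\ge0}\Big|\frac1\epsilon\operatorname{dist}_P\big(f^\epsilon_{\theta^\epsilon},f^\epsilon_{\theta^0(t)}\big)-\frac{\alpha s\omega}{2}(L-1)\tanh|\lambda|\Big|\to0\quad\text{in probability.}$$

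Suppose that $\omega>0$, and take $\epsilon=1/\ln(1/\beta)$ in part 1. This shows that the best constant in an error bound $\Delta_\beta\,\epsilon^2$ is $\Delta_\beta=\Theta(\ln(1/\beta))$. It also shows that no error bound $\Delta\epsilon^\kappa$ with $\kappa>1$ is uniform in $\beta$.

The missing part of the network is a single multiple of $|\zeta|$, so the generalization bound can be repaired. Let the raw data be i.i.d., with population and empirical second moment matrices $\Sigma$ and $\Sigma_X$. As in Golikov (2024), we train on $\Sigma_X^{-1/2}x$ and predict with $f^\epsilon_{\theta^\epsilon}(\Sigma^{-1/2}x)$. Let $R$ be the misclassification risk and $\hat R_\gamma$ the empirical risk at margin $\gamma$.

**Corollary 5.4.** With probability at least $1-\delta$ over the sample, whenever the hypotheses of Theorem 5.2 hold,
$$R\le\hat R_\gamma+C_0\sqrt{\frac{d+\ln(1/\delta)}{m}}+C\big(1+\|\Sigma^{-1/2}\Sigma_X\Sigma^{-1/2}\|\big)\Big(\frac{\epsilon(\epsilon+\beta)}{\gamma}\Big)^2,$$
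where $C_0$ is an absolute constant.

### 5.3 Choosing the training time

We stop by norm because the linear learning time is unsuitable at fixed $\epsilon$. For example, take one training point and a width-one network whose hidden pre-activations are negative. Its escape is slower than the linear one by the factor $(1-\epsilon)^{L-1}$. At the linear learning time its output therefore vanishes as $\beta\to0$.

Our stopping rule removes this mismatch. Part 3 of Corollary 5.3 shows that no other choice of time for the proxy helps.

### 5.4 Dependence on depth

Appendix D.2 of Golikov (2024) takes $\epsilon\propto1/L$. The next result shows that this scaling is necessary.

**Theorem 5.5.** Fix any $\epsilon\in(0,1)$ and $L\ge2$. Let $d=1$, $\mu>0$ and $\hat{\mathbb E}[yx\,1_{x<0}]=0$. Let $\Theta_l=u_lu_{l-1}^\top$, where $u_0=u_L=1$ and each hidden unit vector $u_l$ has entries of both signs and no zero entry. Stop when $\|W_L\|=\sigma$. If $\sigma\to0$ and $\beta/\sigma\to0$, then the trained network satisfies
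$$\frac{f(-1)}{f(1)}\to-(1-\epsilon)^{L-1}.$$

If every $Q(u_l)$ is zero, the initial network and all the proxies $f^\epsilon_{\theta^0(t)}$ are exactly linear. The trained network nevertheless approaches a multiple of a ReLU when $\epsilon L\to\infty$.

This affects the margin risk as well. Before whitening, put masses $1/2$, $9/20$ and $1/20$ on the examples $(1,+1)$, $(-1,-1)$ and $(-9,+1)$. The linear network classifies 95% of the data with a common margin. For the nonlinear network, $\hat R_\gamma\ge1/2$ unless $\gamma$ is smaller than that margin by a factor of about $(1-\epsilon)^{L-1}$.

Symmetric data have $c=0$. From depth three on, they produce a slower drift.

**Proposition 5.6.** In the setting of Theorem 5.2, fix the widths and a reflection-invariant dataset on which $\zeta\ne0$. Let $\epsilon,\beta\to0$ with $\epsilon^2\ln(1/\beta)\to\Lambda\in(0,\infty)$. Suppose that the directions of $W_{l:1}u_0$ at $\theta^0$ converge to vectors $u_l^*$ with no zero entry. Then $M_l(\theta^\epsilon)\to M_l(\Lambda)$, where
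$$\frac{dM_l}{d\Lambda}=\frac12(1-M_l^2)\sum_{k\ne l}M_k,\qquad M_l(0)=Q(u_l^*).$$

The unpolarized state $M=0$ has growth rate $(L-2)/2$, so it is unstable exactly when $L\ge3$.

## 6 Proof of the main result

Constants depend only on $L,\alpha,s_0,A$. Those in Lemmas 6.2 and 6.3 do not depend on $A$.

Let $\sigma=\|W_L\|$, $V_l=W_l/\sigma$ and $\tau=\ln\sigma$. A prime denotes $d/d\tau$. Given unit vectors $u_1,\dots,u_{L-1}$, put $u_L=1$ and $\Pi_l=I-u_lu_l^\top$. Decompose
$$V_l=(1+e_l)u_lu_{l-1}^\top+p_lu_{l-1}^\top+u_lq_{l-1}^\top+B_l,$$
where
$$p_l=\Pi_lV_lu_{l-1},\qquad q_{l-1}=\Pi_{l-1}V_l^\top u_l,\qquad B_l=\Pi_lV_l\Pi_{l-1},$$
and set $p_0=q_L=0$.

Let $E$ be the list of all $e_l,p_l,q_l,B_l$. Let $\eta=\|E\|$ be the sum of their norms, using the Frobenius norm for $B_1$. We move the frame by
$$u_l'=p_l+q_l,\qquad 1\le l<L.\tag{2}$$
This preserves unit length.

**Lemma 6.1.** For every $\eta_0>0$ there is $K\ge3$ such that the following holds for sufficiently small $\epsilon,\beta$. The nonlinear and linear flows both reach $\sigma=K\beta$, and until then $\|\theta\|_\circ\le C\beta$. On first reaching this level, their normalized weights differ by at most $C\epsilon$, and both have $\eta\le\eta_0$ in a common frame.

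**Lemma 6.2.** There is $\eta_1>0$ such that, while $\eta,\epsilon\le\eta_1$ and $\sigma^L\le\alpha s$, we have $\dot\sigma\ge\sigma^{L-1}/C$ and
$$E'=-\Gamma E+\mathcal R(u,E,\sigma)+\epsilon Z,\qquad\|Z\|\le C.$$
Here $\Gamma$ multiplies $q_0$ and the $B_l$ by $1$, and all other components by $2$. The map $\mathcal R$ does not depend on $\epsilon$, and $\|\mathcal R\|\le C(\eta+\sigma^L)\eta$. For two such states with the same $\sigma$,
$$\|\mathcal R-\bar{\mathcal R}\|\le C(\eta+\bar\eta+\sigma^L)\,\mathcal D,\qquad \mathcal D=\|E-\bar E\|+\sum_l\|u_l-\bar u_l\|.$$

**Lemma 6.3.** Under the same conditions, $v_l=u_l+\frac12(p_l+q_l)$ satisfies
$$v_l'=\frac{\epsilon c}{2s}\,\Pi_l|u_l|+O\big((\eta+\epsilon)(\eta+\epsilon+\sigma^L)\big).$$

Lemma 6.1 is proved in Appendix B.1, and the other two in Sections 6.2 and 6.3.

### 6.1 Proof of Theorem 5.2

**Distance to the rank-one set.** Start at $\tau_0=\ln(K\beta)$. Lemma 6.2 gives
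$$\eta'\le(-1+C\eta+C\sigma^L)\eta+C\epsilon.$$
Note that $\int\sigma^Ld\tau\le1/L$. While $C\eta\le1/2$ and $\eta\le\eta_1$, Grönwall's inequality yields
$$\eta\le C\big(\eta_0e^{-(\tau-\tau_0)/2}+\epsilon\big).$$
For small $\eta_0$ and $\epsilon_0$, both conditions therefore persist until the stopping time. That time is finite by the bound on $\dot\sigma$.

Now insert this estimate into one factor of the term $C\eta^2$. The decaying part is integrable, and the remaining part is $O(\epsilon)$. A second application of Grönwall's inequality gives
$$\eta\le C(\beta/\sigma+\epsilon),\qquad\bar\eta\le C\beta/\sigma.\tag{3}$$
Here and below, bars refer to the linear flow.

**Part (a).** Unrolling the network gives the exact identity
$$f^\epsilon_\theta(x)=W_{L:1}x+\epsilon\sum_{l<L}W_{L:l+1}\psi(z_l).\tag{4}$$
By homogeneity we may assume $\|\mathbb E_Pxx^\top\|\le1$. We have $\|V_1-u_1u_0^\top\|_F\le\eta$. Induction on $l$ then shows that, at the normalized weights $V$,
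$$\|z_l-u_l\zeta\|_P+\|h_l-u_l\zeta\|_P\le C(\eta+\epsilon),\qquad\|\delta_l-u_l\|\le C(\eta+\epsilon).\tag{5}$$
Moreover,
$$V_{L:l+1}=u_l^\top+O(\eta),\qquad u_l^\top\psi(u_l\zeta)=\tfrac12\big(Q(u_l)|\zeta|-\zeta\big),\qquad M_l=Q(u_l)+O(\eta).$$
Substituting into (4) and using (3) proves (a).

**Part (b).** Compare the two flows at equal $\sigma$. By (2), the frame part of $\mathcal D$ grows at rate at most $\|E-\bar E\|$. The term $-\Gamma(E-\bar E)$ compensates for this. Hence
$$\mathcal D'\le C(\beta/\sigma+\epsilon+\sigma^L)\,\mathcal D+C\epsilon,\qquad\mathcal D(\tau_0)\le C\epsilon.$$
Apply Grönwall's inequality when $\epsilon(\tau-\tau_0)\le1$, and use $\mathcal D\le C$ otherwise. We obtain
$$\mathcal D\le C\min\{1,\epsilon\ln(\sigma/\beta)\},\tag{6}$$
which proves (b).

**Part (c).** If $(\beta/\epsilon)^L\ge\alpha s$, then $\ln(1/\beta)\le C\ln(1/\epsilon)$, and (c) follows from (b).

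Otherwise let $\tau_1=\ln(\beta/\epsilon)$. It exceeds $\tau_0$ when $\epsilon<1/K$. For $\tau\ge\tau_1$, (3) gives $\eta,\bar\eta\le C\epsilon$. We have
$$\nabla Q(v)=2|v|,\qquad\langle|u_l|,\Pi_l|u_l|\rangle=1-Q(u_l)^2.$$
So Lemma 6.3 implies
$$Q(v_l)'=k\big(1-Q(v_l)^2\big)+O(\epsilon^2+\epsilon\sigma^L),\qquad k=\epsilon c/s.$$
By (2) and (3), the linear frame moves by $O(\epsilon)$ after $\tau_1$. Together with (6), this gives
$$Q(v_l(\tau_1))=M_l(\theta^0)+O(\epsilon\ln(1/\epsilon)).$$

We may assume $k>0$, since otherwise we change the sign of $Q$. Put
$$Y(\tau)=\tanh\big(\operatorname{artanh}M_l(\theta^0)+k(\tau-\tau_1)\big),\qquad X=Q(v_l)-Y.$$
Then
$$X'=-k(2Y+X)X+O(\epsilon^2+\epsilon\sigma^L).$$
While $|X|\le1/2$, the factor $2Y+X$ is at least $-3/2$, and it is at least $1$ once $k(\tau-\tau_1)\ge2$. The propagator of this equation over an interval of length $\ell$ is therefore at most $e^{5-k\ell}$. Thus
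$$|X|\le C\big(\epsilon\ln(1/\epsilon)+\epsilon^2/k+\epsilon\big)\le C\epsilon\xi.$$
If the right side is below $1/2$, the estimate persists until the stopping time. If not, (c) is trivial after enlarging $C$.

Finally, at the stopping time, $k(\tau-\tau_1)=\lambda+O(\epsilon\ln(1/\epsilon))$ and $Q(v_l)=M_l(\theta^\epsilon)+O(\epsilon)$. This proves (c). ∎

### 6.2 Proof of Lemma 6.2

Evaluate activations and backpropagated vectors at $V$, and let the superscript $0$ denote their values for $\epsilon=0$. Define
$$G_l(V;g)=V_{L:l+1}^\top(V_{l-1:1}g)^\top,\qquad g=u_0+\frac{\sigma^L}{s-\sigma^L}\big(u_0-V_{L:1}^\top\big).$$
By whitening, (1) takes the form
$$\dot W_l=(s-\sigma^L)\sigma^{L-1}H_l,\qquad H_l=G_l(V;g)+\epsilon F_l,\tag{7}$$
where
$$\epsilon F_l=\frac{\hat{\mathbb E}\big[(y-\sigma^Lf^\epsilon_V)\delta_lh_{l-1}^\top-(y-\sigma^Lf^0_V)\delta^0_l(h^0_{l-1})^\top\big]}{s-\sigma^L}.$$

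We have $\|\delta_l-\delta_l^0\|\le C\epsilon$. The differences $h_l-h_l^0$ and $f_V^\epsilon-f_V^0$ have norm at most $C\epsilon\|V_1x\|$, and $\hat{\mathbb E}\|V_1x\|^2=\|V_1\|_F^2$. Cauchy–Schwarz gives $\|F_l\|_F\le C$ for $l\ge2$. For $l=1$, the same bound follows from Bessel's inequality $\|\hat{\mathbb E}\,ax^\top\|_F^2\le\hat{\mathbb E}\|a\|^2$.

Since $\langle V_L,H_L\rangle=1+O(\eta+\epsilon)$, we obtain the bound on $\dot\sigma$, and
$$V_l'=\frac{H_l}{\langle V_L,H_L\rangle}-V_l.$$
Multiplying out the decomposition of $V$ gives
$$V_{l-1:1}u_0=\Big(1+\sum_{j<l}e_j\Big)u_{l-1}+p_{l-1}+O(\eta^2),$$
$$V_{L:l+1}^\top=\Big(1+\sum_{j>l}e_j\Big)u_l+q_l+O(\eta^2).$$
Also $V_{L:1}u_0=1+\sum_je_j+O(\eta^2)$ and $g=u_0+O(\sigma^L\eta)$. Therefore
$$V_l'=-2e_lu_lu_{l-1}^\top+(q_l-p_l)u_{l-1}^\top+u_l(p_{l-1}-q_{l-1})^\top-B_l+O(\eta^2+\sigma^L\eta)+\epsilon Z_l,\tag{8}$$
where
$$Z_l=F_l-\langle V_L,F_L\rangle u_lu_{l-1}^\top+O(\eta+\epsilon).\tag{9}$$

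Now differentiate the components of $E$. Up to $O(\eta^2)$, the motion of the frame adds $-u_l'$ to $p_l'$ and to $q_l'$ for $1\le l<L$, and ad nothing to the other components. By (2) and (8), the linear terms are
$$e_l'=-2e_l,\qquad p_l'=-2p_l,\qquad q_l'=-2q_l\ \ (l\ge1),\qquad q_0'=-q_0,\qquad B_l'=-B_l.$$

The remainder $\mathcal R$ is a sum of a bounded number of products of components of $u$ and $E$, possibly divided by $V_{L:1}g=1+O(\eta)$. Each product has either two factors from $E$, or one such factor together with $\sigma^L/(s-\sigma^L)$. This gives the bound on $\mathcal R$. Changing one factor at a time gives the bound on $\mathcal R-\bar{\mathcal R}$. ∎

### 6.3 Proof of Lemma 6.3

In $v_l'$, the term $u_l'=p_l+q_l$ cancels the linear part of $\frac12(p_l'+q_l')$. By (9),
$$v_l'=\frac\epsilon2\,\Pi_l\big(F_lu_{l-1}+F_{l+1}^\top u_{l+1}\big)+O\big((\eta+\epsilon)^2+\sigma^L\eta\big).\tag{10}$$
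The definition of $F_l$ gives
$$\epsilon F_l=\frac1s\hat{\mathbb E}\,y\big[\delta_lh_{l-1}^\top-\delta_l^0(h_{l-1}^0)^\top\big]+O(\epsilon\sigma^L).$$
Write $\simeq$ for equality up to $O(\epsilon(\eta+\epsilon))$ in the empirical $L^2$ norm. We use (5), together with the fact that $\Pi_lV_l$, $\Pi_lV_{l+1}^\top$, $\Pi_l\delta_l^0$ and $\Pi_lh_l^0$ are all $O(\eta)$.

For the first term in (10), note that
$$\delta_l-\delta_l^0=(D_l-I)V_{l+1}^\top\delta_{l+1}+V_{l+1}^\top(\delta_{l+1}-\delta^0_{l+1}).$$
Hence
$$\Pi_l\big[\delta_lh_{l-1}^\top-\delta_l^0(h_{l-1}^0)^\top\big]u_{l-1}\simeq\Pi_l(D_l-I)u_l\zeta\simeq\Pi_l(D_l-I)z_l=\epsilon\Pi_l\psi(z_l).$$
The last equality holds for every choice of slopes at the kinks.

For the second term, $h_l-h_l^0=\epsilon\psi(z_l)+V_l(h_{l-1}-h^0_{l-1})$. Hence
$$\Pi_l\big[h_l\delta_{l+1}^\top-h_l^0(\delta^0_{l+1})^\top\big]u_{l+1}\simeq\epsilon\Pi_l\psi(z_l).$$

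Since $\psi$ is Lipschitz,
$$\epsilon\Pi_l\psi(z_l)\simeq\epsilon\Pi_l\psi(u_l\zeta)=\frac\epsilon2|\zeta|\,\Pi_l|u_l|.$$
Multiply by $y/s$, average, and substitute into (10). ∎

### 6.4 Proof of Corollary 5.3

**Part 1.** For $|M|\le1/2$,
$$\tanh(\operatorname{artanh}M+\lambda)-M=\frac{(1-M^2)\tanh\lambda}{1+M\tanh\lambda}.$$
This has the sign of $\lambda$, and its absolute value is at least $\frac12\tanh|\lambda|$. The lower bound follows from (a) and (c). The sum in (4) is Lipschitz on bounded sets as a map from $\|\cdot\|_\circ$ to $L^2(P)$, so the upper bound follows from (b).

**Part 2.** Reflection preserves both moments, and therefore the whole linear trajectory. It changes $c$ to $-c$. By (a) and (c), the distance between the two trained networks is at least twice the lower bound of part 1. The proxy is the same for both, so the triangle inequality gives the claim.

**Part 3.** Linear training, its stopping rule and the Gaussian law are invariant under orthogonal changes of basis in each hidden layer. Conditionally on Assumption 5.1, the direction defining $M_l(\theta^0)$ is thus uniform on the sphere. This gives
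$$\mathbb E\,M_l(\theta^0)^2=\frac3{n+2}.$$

Let $U$ be the rank-one point formed from these directions. We claim that the whole linear trajectory lies within $o(1)$ of the segment $\{\sigma U:0\le\sigma^L\le s\}$.

Fix $\alpha'\in(\alpha,1)$ close to $1$. Until the fraction $\alpha'$ is learned, Lemma 6.1, (2) and (3) bound the distance by $O(\beta)$. After that, the trajectory is a gradient flow for $\frac12\rho^2$, where $\rho=\|\mu-W_{L:1}^\top\|$. While $\|W_{L:2}\|\ge s/4$, we have $\|\dot\theta\|_F\ge s\rho/4$, and so $-\dot\rho\ge\frac s4\|\dot\theta\|_F$. The remaining path length is then at most $4(1-\alpha')+o(1)$, which also preserves the condition on $W_{L:2}$. Letting $\alpha'\to1$ proves the claim.

By (4), it follows that $\sup_t\operatorname{dist}_P(f^\epsilon_{\theta^0(t)},0)=o(\epsilon)$ in probability. Parts (a) and (c) finish the proof. ∎

### 6.5 Proof of Corollary 5.4

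Write $f=g+r$ as in (a). Then $g$ is the maximum or the minimum of two linear functions. For each label, the event $\{yg<\gamma/2\}$ is a union or an intersection of two halfspaces. These events have VC dimension $O(d)$.

By the standard VC inequality, with probability $1-\delta$ their true and empirical probabilities all differ by at most $C_0\sqrt{(d+\ln(1/\delta))/m}$. Chebyshev's inequality gives
$$R\le\Pr(yg<\gamma/2)+\frac{4\,\mathbb E\,r^2}{\gamma^2},\qquad\widehat{\Pr}(yg<\gamma/2)\le\hat R_\gamma+\frac{4\,\hat{\mathbb E}\,r^2}{\gamma^2},$$
where $r$ is evaluated at $\Sigma^{-1/2}x$. Part (a) bounds both second moments. ∎

## 7 Conclusion

The parameter that controls perturbation theory around a linear network is $\epsilon\ln(1/\beta)$. When it is large and $c\ne0$, every proxy computed from linear training loses one order of accuracy, and the error grows linearly with depth. Adding a multiple of $|\mu^\top x|$ to the proxy restores the second order. We do not know whether Theorem 5.5 extends to Gaussian initialization for every slope and depth.

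## A Discussion

**The projected loss.** Golikov (2024) assumes that $\|\hat{\mathbb E}(y-f)x\|$ never exceeds its initial value. Appendix E of that paper conjectures that it is non-increasing. Both statements can fail for every $\epsilon\in(0,1)$.

Take the dataset $(1,1),(1,1),(-1,1),(-1,-1)$ and the network $f=w_2\phi^\epsilon(w_1x)$, with small $w_1=w_2>0$. Put $p=w_1w_2$ and $\nu=1-\epsilon$. Up to a constant, the loss is $\frac14(1-p)^2+\frac14\nu^2p^2$, so $p$ increases to $1/(1+\nu^2)$. The projected residual is $\frac12(1-(1+\nu)p)$. It vanishes at the earlier value $p=1/(1+\nu)$ and then grows in absolute value. Starting at that value violates the assumption too.

**Norm-based bounds.** At our stopping time, the conservation laws give $\|W_l\|_F^2\le(\alpha s)^{2/L}+\beta^2\|\Theta_l\|_F^2$. If $\beta$ is small relative to the width, the bound of Golowich et al. (2018) therefore applies as well. Corollary 5.4 has no such restriction on width, and its sampling term is not divided by the margin.

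## B Missing calculations

### B.1 Proof of Lemma 6.1

Along $\dot\theta=\nabla N$, the value $N$ is non-decreasing and $\frac d{dt}\|W_L\|^2=2N$. The matrices $W_lW_l^\top-W_{l+1}^\top W_{l+1}$ and $W_1\Pi_0$ are constant. Hence $\|\theta\|_\circ$ is bounded in terms of $\|W_L\|$, $L$ and $A$. By Assumption 5.1, $\|W_L\|$ reaches $2K$ by time $A+2AK^2$.

Suppose that $\|W_L\|\in[K/2,2K]$ with $K>2A$. Then $N>0$, because $\|W_L\|$ has increased and $N$ is non-decreasing. The conserved quantities give
$$\|V_l\|=1+O(K^{-2}),\qquad\|V_1\Pi_0\|_F=O(K^{-1}),\qquad V_{l+1}^\top V_{l+1}=V_lV_l^\top+O(K^{-2}).$$
Define $u_l$ recursively as the direction of $V_lu_{l-1}$. Induction gives $\|V_l\Pi_{l-1}\|=O(K^{-1})$ and $V_lV_l^\top=u_lu_l^\top+O(K^{-2})$. Since $N>0$, we have $u_L=1$. Thus $\eta=O(1/K)$. Fix $K$ so large that $\eta\le\eta_0/2$ and $\frac d{dt}\|W_L\|\ge2$ throughout this range.

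For the actual flows, divide the weights by $\beta$ and multiply time by $s\beta^{L-2}$. The estimates that bounded $F_l$ in Section 6.2 show that, on bounded sets,
$$\dot W_l=G_l\big(\theta;\,u_0-\beta^LW_{L:1}^\top/s\big)+O(\epsilon).$$
The first term is Lipschitz in $\|\cdot\|_\circ$, with a constant independent of width. By Grönwall's inequality, on the above time interval the two flows stay within $C\epsilon$ of each other and within $C(\epsilon+\beta^L)$ of the flow of $\nabla N$. Both cross the level $K$ at speed at least $1$. Their crossing times, and hence their states at crossing, differ by $O(\epsilon)$. ∎

### B.2 Gaussian initialization

With probability tending to one as $n\to\infty$,
$$\|\Theta_l\|\le3,\qquad\|\Theta_1\|_F\le3\sqrt d,\qquad\|\Theta_{L-1:1}u_0\|\ge\tfrac12,\qquad|N(\Theta)|\le n^{-1/4}.$$
For a time $t_1>0$ depending only on $L$, the flow of $\nabla N$ keeps all spectral norms below $4$ and keeps $\|W_{L-1:1}u_0\|\ge1/4$. During this time, $\dot N=\|\nabla N\|^2\ge1/16$. Hence $N(t_1)\ge t_1/32$ for large $n$, which is Assumption 5.1 with $A=C_L\sqrt d$. ∎

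## C Deep networks

### C.1 Proof of Theorem 5.5

Let $\nu=1-\epsilon$. Constants may now depend on $\epsilon$, $L$, $\Theta$ and the data.

**Reduction.** Split each $u_l$ into its restrictions to the positive and the negative entries, and normalize both. While the gates keep their initial values, the flow preserves the span of these two vectors in each layer. In these bases, the weights are matrices $U_l$ of size at most $2\times2$, with initially positive entries.

As long as the entries stay positive, the gates do not change. Then $f(\pm1)=\pm J_\pm$, where
$$J_\pm=\sum_{\pi\in\{+,-\}^{L-1}}\nu^{\#\{l:\pi_l=\mp\}}\prod_{l=1}^LU_l(\pi_l,\pi_{l-1}).$$
The indices $\pi_0$ and $\pi_L$ take a single value. By the condition on the data, the loss equals, up to a constant,
$$-sJ_++\tfrac12\kappa_+J_+^2+\tfrac12\kappa_-J_-^2,\qquad\kappa_\pm=\hat{\mathbb E}\,x^21_{\pm x>0}.$$

Every partial derivative of $J_-$ is at most $\nu^{1-L}$ times the corresponding derivative of $J_+$. So all entries increase while $\sigma$ is small, and the reduction remains valid. By Euler's identity, all the norms $\|U_l\|_F$ remain equal to $\sigma$.

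**The limiting flow.** First drop the quadratic terms of the loss. In the time $\tau$, the normalized matrices follow the gradient ascent of $\ln J_+$ on a product of spheres.

At a critical point with $J_+>0$, we have $U_l=\delta_lh_{l-1}^\top/J_+$ for all $l$. With $D=\operatorname{diag}(1,\nu)$, this gives
$$z_l\propto\delta_l\propto Dh_l=D^2z_l.$$
So each $z_l$ is a multiple of a coordinate vector. The nonnegative critical points are therefore the single paths $\pi$. A path with $j$ minus signs has value $\nu^j$. There are finitely many paths, so by LaSalle's principle the flow converges to one of them.

Suppose that the limit has $\pi_l=-$. Let $a,b>0$ be the normalized weights joining the neuron $(l,+)$ to the limiting path in layers $l-1$ and $l+1$. Both tend to zero. But all terms of $J_+$ are nonnegative, so
$$a'\ge(\nu^{-1}-o(1))\,b-a,\qquad b'\ge(\nu^{-1}-o(1))\,a-b.$$
Thus $a+b$ eventually grows exponentially, a contradiction. The limit is the all-positive path. It is the unique nonnegative maximizer of the normalized value $\Phi=J_+/\sigma^L$, and there $\Phi=1$.

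**The actual flow.** Given $\varrho\in(0,1/4)$, choose a finite level $K$ at which the limiting flow has $\Phi>1-\varrho$. By continuous dependence, the actual flow has $\Phi>1-\varrho$ at $\sigma=K\beta$ for small $\beta$.

From then on, $\dot\Phi\ge-C\sigma^{2L-2}$. While $\Phi\ge1/2$, we also have $\dot\sigma\ge\sigma^{L-1}/C$. So $\Phi$ decreases by at most $C\sigma^L$ in total. It follows that $\Phi\to1$ at the stopping time. By compactness, the normalized weights converge to the all-positive path, where $J_-/J_+=\nu^{L-1}$. ∎

### C.2 Proof of Proposition 5.6

At $\tau_1=\ln(\beta/\epsilon)$, equations (2), (3) and (6) give $\eta=O(\epsilon)$ and $u_l\to u_l^*$. Put
$$a=1-\frac\epsilon2,\qquad b=\frac{\epsilon}{2-\epsilon},\qquad S_l=\operatorname{diag}(\operatorname{sign}u_l^*).$$
While the entries of the $u_l$ stay bounded away from zero, (5) shows that
$$D_l=a\big(I+b\operatorname{sign}(\zeta)S_l\big)$$
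on every training point.

Reflection invariance gives $\hat{\mathbb E}\,y\operatorname{sign}(\zeta)x=0$. So all odd powers of $b$ cancel from $\hat{\mathbb E}\,y\delta_lh_{l-1}^\top$. Up to the common factor $a^{L-1}$, which does not affect derivatives in $\tau$, equation (7) holds with $\epsilon F_l$ replaced by
$$b^2\nabla_lN_2+O(\epsilon^4+\epsilon\sigma^L),\qquad N_2=\sum_{1\le j<k<L}V_{L:k+1}S_kV_{k:j+1}S_jV_{j:1}u_0.$$

With this smaller forcing, the proof of (3) gives $\eta\le C(\beta/\sigma+\epsilon^2+\epsilon\sigma^L)$. At a rank-one point, only the terms containing $S_l$ survive projection by $\Pi_l$, and $S_lu_l=|u_l|$. The computation that led to (10) now gives
$$v_l'=b^2\sum_{k\ne l}Q(u_k)\,\Pi_l|u_l|+O(\eta^2+\epsilon^4+\epsilon\sigma^L).$$
The error integrates to $O(\epsilon)$ over an interval of length $O(\epsilon^{-2})$. By Grönwall's inequality, in the time $\epsilon^2(\tau-\tau_1)$ the frame converges to the solution of
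$$\frac{du_l}{d\Lambda}=\frac14\sum_{k\ne l}Q(u_k)\,\Pi_l|u_l|.$$
In this equation, each entry changes at a bounded multiplicative rate. The entries therefore stay bounded away from zero on bounded intervals, which justifies the formula for $D_l$ throughout. Differentiating $Q(u_l)$ gives the stated equation. ∎
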